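# A Sharp Threshold for the Curse of Horizon: Efficiency of Sequential G-computation with High Dimensional Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a counterfactual mean after $H$ rounds of treatment, when the number $d$ of time-varying confounders is proportional to the sample size $n$ and the dynamics are linear. We give efficiency bounds for this problem that hold against all estimators and have exact constants.

With an independent sample of transitions at each stage, sequential G-computation, also known as fitted Q-evaluation, is locally asymptotically minimax for general sub-Gaussian covariates. Over Gaussian models with coverage constant $C$, the minimax risk has a phase transition at $n=(1+C)d$. With more data than this, the risk is of order $1/n$ uniformly in the horizon. With less, it grows exponentially in the horizon, at a rate that we identify, and long horizons make it polynomially larger than $1/n$. The classical efficiency bound does not depend on the horizon in either case.

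For a single cohort treated with probability $p$ at each stage, we compute the exact local bound at the global null. The transition occurs at $d/n=1-\sqrt{1-p}$ if the propensity score is unknown, and at $d/n=p$ if it is known. Knowing the propensity score, which is classically irrelevant to efficiency, can therefore reduce the attainable risk by a factor exponential in the horizon.

## 1 Introduction

We ask how accurately one can estimate $\theta=\mathbb E[Y(1,\dots,1)]$, the mean outcome when treatment is given at each of $H$ stages. Each treatment decision may depend on covariates $X_t\in\mathbb R^d$, and may affect later covariates. In reinforcement learning this problem is called off-policy evaluation. Inverse propensity weighting (IPW) has variance exponential in $H$, which is known as the curse of horizon. Large sample theory says that a correct Markov model with good coverage removes the curse, and that sequential G-computation is then efficient.

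Yadlowsky (2022) argued that large sample theory hides real differences between estimators, and proposed comparing them when $d/n\to\kappa\in(0,1)$. For $H=1$ he found that G-computation with least squares outperforms doubly robust estimators, and he conjectured that the semiparametric efficiency bound cannot be attained. He closed by suggesting that the same regime might help explain the success of fitted Q-evaluation at long horizons.

Comparing particular estimators leaves the main question open. In this regime, the noise in one fitted regression is multiplied by the noise in the next. Shrinkage improves on least squares for each regression, so one might expect some regularized method to avoid this compounding. We show that none does, and we determine when the compounding is harmless.

Section 3 treats independent samples of transitions. Theorem 1 shows that the variance of G-computation, including all of its high dimensional terms, is the efficiency bound. Theorem 2 evaluates the minimax risk over Gaussian models with outcome variance $\sigma^2$, mean shift $B$ and coverage constant $C$. As $H\to\infty$ at any rate,

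$$
\text{minimax risk}\ \sim\ \frac{\sigma^2(1+B^2)}{n-(1+C)d}\qquad\text{if }(1+C)\kappa<1 ,
$$

and no estimator has risk $O(1/n)$ otherwise. Theorem 3 quantifies the loss beyond this threshold.

Section 4 treats a single cohort. There, G-computation is efficient at the global null when the propensity score is unknown. When the propensity score is known, a projected IPW estimator is efficient and can be exponentially better.

### 1.1 Related Work

Treatment effect estimation with $d\asymp n$ and a single treatment decision has been studied by Cattaneo, Jansson and Newey (2018), Jiang et al. (2025), Celentano and Wainwright (2023), and Chen, Liu and Mukherjee (2024). Recent work covers linear mediation models (Lahiry, Mukherjee and Sur, 2026) and contextual bandits (Jain, Braun and Imaizumi, 2026). These papers construct and analyze particular estimators. Our subject is the best possible risk and its dependence on the horizon.

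The closest result on policy evaluation is by Duan and Wang (2020). In a time-homogeneous linear model, they show that fitted Q-evaluation is nearly minimax and avoids the curse once there are on the order of $dH^3$ transitions, up to logarithms. Hao et al. (2021) show that it attains the Cramér–Rao bound in fixed dimension, and Kallus and Uehara (2020) derive semiparametric bounds for Markov models. Wang, Foster and Kakade (2021) prove exponential lower bounds when only the value functions are assumed linear. In our lower bounds, every regression that G-computation fits is correctly specified.

Hahn (1998) showed that knowing the propensity score does not change the classical bound for the average treatment effect. Robins and Ritov (1997) showed that it can be essential when the outcome model is unrestricted. In Theorem 4 it matters under a correct linear model with $d<n$.

Lower bounds from mixtures over nuisance parameters are standard in functional estimation; see Robins et al. (2009). Our mixture is built by iterating the integration by parts behind Tweedie's formula (Efron, 2011). Theorem 3 uses the information-percolation inequality of Abbe and Boix-Adserà (2020).

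## 2 Preliminaries

Throughout, $d/n\to\kappa\in(0,1)$. We write $\mathbb P_n$ for the sample average, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the nuclear norm.

### 2.1 Model and sampling designs

At stage $t$, a unit has covariates $Z_t=(1,X_t)$, treatment $W_t\in\{0,1\}$, and next covariates $Z_t^+=(1,X_t^+)$. At the last stage, $Z_H^+=Y$. We add a stage $0$ with $W_0=1$ and $Z_0=\iota:=(1,0,\dots,0)$, so that $X_0^+$ is a draw of the baseline covariates. We assume sequential ignorability and

$$
Z_t^+=M_tZ_t+\epsilon_t\quad\text{on }\{W_t=1\},\qquad t=0,\dots,H. \tag{1}
$$

Here $\epsilon_t$ has mean zero given the history through $(X_t,W_t)$. The matrices $M_t$ are unknown and may differ across stages. Define

$$
m_0=\iota,\quad m_{t+1}=M_tm_t,\qquad \beta_{H+1}=1,\quad \beta_t=M_t^\top\beta_{t+1}.
$$

The g-formula (Robins, 1986) gives $\theta=m_{H+1}=\beta_t^\top m_t$. We write $X_t(\bar1)$ and $Y(\bar1)$ for the counterfactual variables under constant treatment. Other deterministic regimes are covered by letting $W_t$ indicate adherence.

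We consider two sampling designs.

* **Independent transitions.** Each stage has its own sample of $n$ treated transitions, so $W_t\equiv1$. The law of $X_t$ in that sample is unknown and generally differs from the law of $X_t(\bar1)$.
* **Single cohort.** We observe $n$ independent trajectories, so $X_t^+=X_{t+1}$.

### 2.2 Sequential G-computation

Sequential G-computation, or fitted Q-evaluation (Bang and Robins, 2005; Le, Voloshin and Yue, 2019), replaces each $M_t$ by its least squares estimate. We use its equivalent form as a weighting estimator (Duan and Wang, 2020; see also Viviano and Bradic, 2021). Let $A_t=W_t$ and $S_t=\mathbb P_n[A_tZ_tZ_t^\top]$. Starting from $\omega_0=\iota$, set

$$
u_t=W_tZ_t^\top\omega_t,\qquad \hat m_{t+1}=\mathbb P_n[u_tZ_t^+],\qquad \omega_{t+1}=S_{t+1}^{-1}\hat m_{t+1}, \tag{2}
$$

and output $\hat\theta=\hat m_{H+1}$. We write $V_t(P)=\mathbb E_P\,\mathbb P_n[u_t^2]$ for the mean squared weight.

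Theorems 1 and 4 concern a *stabilized* version, in which eigenvalues of $S_t$ below a sufficiently small constant $c_0$ are raised to $c_0$ before inversion. In those theorems, this changes the estimator with exponentially small probability.

### 2.3 Projected IPW estimator

Suppose that a cohort is known to be randomized with probability $p$ at each stage. Then we may run (2) with $A_t=p$. Each step now projects the previous weights onto the covariates of the whole cohort and multiplies the result by $W_t/p$. We call this the projected IPW estimator. It is a linear-model version of marginalized importance sampling (Xie, Ma and Wang, 2019).

## 3 Independent transitions

### 3.1 The efficiency bound

Fix a sequence of reference laws $P^0$, indexed by $n$.

**Assumption 1.** There is a constant $K_0$ such that the following hold under $P^0$. Each $Z_t$ has sub-Gaussian norm at most $K_0$. The noise $\epsilon_t\sim\mathsf N(0,\Omega_t)$ is independent of $X_t$, and $\|M_t\|,\|\Omega_t\|\le K_0$. For $t\ge1$, $P^0(\lambda_{\min}(S_t)<1/K_0)\le K_0e^{-n/K_0}$.

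The coordinates of $X_t$ may be dependent, and $M_t$ may have full rank.

Let $\mathcal N_\delta(P^0)$ consist of the laws obtained from $P^0$ by two changes. Each $M_t$ moves by at most $\delta$ in nuclear norm. The law of each $Z_t$ is tilted by $\exp(z^\top\Lambda_tz)$, where $\|\Lambda_t\|_*\le\delta$. The noise laws stay fixed. Define

$$
\mathcal V(P)=\sum_{t=0}^H\sigma_t^2(P)\,V_t(P),\qquad \sigma_t^2(P)=\operatorname{Var}_P(\beta_{t+1}^\top\epsilon_t).
$$

**Theorem 1.** Fix $H$ and let Assumption 1 hold. For every sufficiently small $\delta>0$, G-computation satisfies $n\,\mathbb E_P(\hat\theta-\theta)^2=\mathcal V(P)+o(1)$ uniformly over $\mathcal N_\delta(P^0)$. Moreover,

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal N_\delta(P^0)}\Big\{n\,\mathbb E_P(\tilde\theta-\theta)^2-\mathcal V(P)\Big\}\ \ge\ 0,
$$

where the infimum is over all estimators, including those that depend on $P^0$.

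The usual proof of an efficiency bound perturbs the regression coefficients in a least favorable direction. Here that direction is $\omega_t$, which remains random in the limit, and a prior cannot depend on the data. We instead hide a random vector in the nuisance parameters so that its *posterior mean* is close to $\omega_t$, and perturb the coefficients along that vector. The construction is in Section 6.2.

### 3.2 The exact minimax risk

Call an instance *Gaussian* if $X_t\sim\mathsf N(\mu_t,\Sigma_t)$ with $\Sigma_t\succ0$, and each $\epsilon_t$ is a possibly degenerate Gaussian vector independent of $X_t$. Define the mean shift

$$
b_t=\|\Sigma_t^{-1/2}(\mathbb EX_t(\bar1)-\mu_t)\|.
$$

For $s<t$, let $C_{st}$ be the covariance of the last $d$ coordinates of $M_{t-1}\cdots M_{s+1}\epsilon_s$, and put $D_{st}=\operatorname{tr}(\Sigma_t^{-1}C_{st})$.

**Proposition 1.** For a Gaussian instance with $n>d+2$, G-computation without stabilization is unbiased, and $n\operatorname{Var}(\hat\theta)=\sum_t\sigma_t^2V_t$. Here $V_0=1$ and

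$$
V_t=1+\frac{d+nb_t^2+\sum_{s<t}D_{st}V_s}{n-d-2}. \tag{3}
$$

The sum in (3) vanishes in the limit when $d$ is fixed. When $d\asymp n$, it passes a constant multiple of the earlier variance to each new stage.

For $B,C,\sigma>0$, let $\mathcal P_H$ be the class of Gaussian instances with horizon $H$ such that, for all $t$,

$$
b_t\le B,\qquad \operatorname{tr}\big(\Sigma_t^{-1}\operatorname{Cov}X_t(\bar1)\big)\le Cd,\qquad \operatorname{Var}Y(\bar1)\le\sigma^2 .
$$

The value $C=1$ covers the case where the sampled and counterfactual covariances agree. Let $R_{n,H}=\inf_{\tilde\theta}\sup_{P\in\mathcal P_H}\mathbb E_P(\tilde\theta-\theta)^2$, and put

$$
\rho=\frac{C\kappa}{1-\kappa}.
$$

**Theorem 2.**

(a) For every fixed $H$,

$$
nR_{n,H}\ \to\ \sigma^2\Big(1+\frac{B^2+(1+C)\kappa}{1-\kappa}\sum_{j=0}^{H-1}\rho^j\Big),
$$

and G-computation attains this limit.

(b) If $n>(1+C)d+2$, then for every $H$ the risk of G-computation on $\mathcal P_H$ is at most

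$$
\frac{\sigma^2(1+B^2)}{n-(1+C)d-2}.
$$

(c) Let $H\to\infty$ with $n$, at any rate. If $\rho<1$, then $nR_{n,H}\to\sigma^2(1+B^2)/(1-(1+C)\kappa)$. If $\rho\ge1$, then $nR_{n,H}\to\infty$.

Setting $\kappa=0$ recovers the classical value $\sigma^2(1+B^2)$ for every horizon. For $C=1$ and $1/2<\kappa<1$, each regression is well conditioned, yet every estimator suffers the curse of horizon. The lower bound in (a) does not need unstable dynamics. It comes from small neighborhoods of models whose covariates have no memory.

### 3.3 Long horizons

Beyond the threshold, the loss eventually changes the rate of convergence. With $\log^+=\max(\log,0)$, define

$$
\alpha(\rho)=\inf_{0<x<1}\frac{\log^+\{(x+1/x)/\rho\}}{\log(1/x)} .
$$

Then $\alpha(\rho)<1$ for every $\rho>1$, and $\alpha(\rho)=0$ for $\rho\ge2$.

**Theorem 3.** Let $\rho>1$.

(a) If $H\to\infty$ and $H=o(\log n)$, then $nR_{n,H}=\rho^{H(1+o(1))}$.

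(b) If $H/\log n\to\infty$, then $R_{n,H}\ge n^{-\alpha(\rho)-o(1)}$.

In particular, no polynomial rate of convergence is possible at long horizons when $\rho\ge2$.

## 4 Single cohort

In a cohort, the stages share units. We compute the resulting bound near the global null $P^0$, under which all of the variables $X_t\sim\mathsf N(0,I)$, $W_t\sim\mathrm{Bernoulli}(p)$ and $Y\sim\mathsf N(0,1)$ are independent, with $0<p<1$.

Let $\mathcal C_\delta$ be the following class of cohort laws. Each $W_t$ is Bernoulli$(p)$, independently of the history before stage $t$. Given that history and $W_t=w$,

$$
X_t\sim\mathsf N\big(\mu_{tw}+W_{t-1}B_{tw}Z_{t-1},\ \Sigma_{tw}\big),\qquad \|\mu_{tw}\|,\ \|B_{tw}\|_*,\ \|\Sigma_{tw}-I\|_*\le\delta .
$$

Finally, $Y=W_H\beta_H^\top Z_H+\epsilon_H$, with $\|\beta_H\|\le\delta$ and independent noise $\epsilon_H\sim\mathsf N(0,1)$.

This is only a factorization of the joint law, and causally $X_t$ still precedes $W_t$. Averaging over $w$ shows that (1) holds. The log-odds of treatment given $X_t$ and the past differ from $\operatorname{logit}p$ by a variable with sub-exponential norm $O(\delta)$, so overlap does not deteriorate as $d$ grows.

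Let $\mathcal C_\delta^{\rm rand}\subset\mathcal C_\delta$ be the subclass whose parameters do not depend on $w$. On this subclass the propensity score equals $p$.

We say that these classes have *local minimax constant* $v$ if the lower and upper limits of $n$ times their minimax risk both tend to $v$ as $\delta\downarrow0$.

**Theorem 4.** Fix $H$.

(a) If $\kappa<p$, the local minimax constant of $\mathcal C_\delta$ is

$$
1+\frac{1-p}{p-\kappa}\sum_{j=0}^{H-1}\Big(\frac{\kappa(1-\kappa)}{p-\kappa}\Big)^j .
$$

G-computation attains it. It is bounded in $H$ if and only if $\kappa<1-\sqrt{1-p}$.

(b) If $\kappa<1$, the local minimax constant of $\mathcal C^{\rm rand}_\delta$ is

$$
1+\frac{1-p}{p}\sum_{j=0}^{H-1}\Big(\frac\kappa p\Big)^j .
$$

Projected IPW attains it. It is bounded in $H$ if and only if $\kappa<p$.

At $\kappa=0$, both constants equal the classical bound $1/p$. At $H=1$, part (a) gives $(1-\kappa)/(p-\kappa)>1/p$. This proves a version of Yadlowsky's conjecture, for neighborhoods that allow quadratic log-odds of treatment. The table evaluates the formulas for $p=1/2$ and $\kappa=1/3$.

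| Limit of $n\times$ risk | $H=1$ | $H=5$ | $H=10$ | $H=20$ |
|---|---|---|---|---|
| Classical efficiency bound | 2 | 2 | 2 | 2 |
| Best possible, propensity score known | 2 | 3.60 | 3.95 | 4.00 |
| Best possible, propensity score unknown | 4 | 29.9 | 152 | 2830 |

## 5 Discussion

The excess variance of G-computation in high dimensions is a property of the estimation problem. Whether it compounds over time depends on a single ratio, which is $Cd/(n-d)$ for independent transitions. Our results support Yadlowsky's intuition about fitted Q-evaluation when the treatment mechanism is unknown. They also show that the method can be far from optimal in a sequentially randomized trial.

Three questions remain. Theorem 4 is local to the global null, and the cohort threshold under strongly persistent dynamics may be different. We do not claim that the exponent $\alpha(\rho)$ is sharp. Finally, Theorem 3 uses large coefficients on covariate directions that the target regime does not visit. We do not know whether it also holds on small neighborhoods, as Theorems 1 and 2 do.

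## 6 Proofs

The letter $K$ denotes constants that do not depend on $n$. Except in the proof of Theorem 3, they may depend on $H$. Substituting (1) into (2) and telescoping gives, for either estimator and with or without stabilization,

$$
\hat\theta-\theta=\sum_{t=0}^H\mathbb P_n[u_t\,\beta_{t+1}^\top\epsilon_t]+\sum_{t=1}^H\beta_t^\top\big(\mathbb P_n[u_tZ_t]-\hat m_t\big). \tag{4}
$$

### 6.1 Proof of Proposition 1

Here $\mathbb P_n[u_tZ_t]=\hat m_t$, so the second sum in (4) vanishes. The terms of the first sum are martingale differences with variances $\sigma_t^2V_t/n$. Similarly,

$$
\hat m_{t+1}-m_{t+1}=M_t(\hat m_t-m_t)+\mathbb P_n[u_t\epsilon_t].
$$

Hence $\hat m_t=(1,\hat x_t)$, where $\hat x_t$ has mean $\mathbb EX_t(\bar1)$ and covariance $n^{-1}\sum_{s<t}V_sC_{st}$.

Let $\bar X$ and $\mathcal W$ be the sample mean and centered scatter matrix at stage $t$. Block inversion gives

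$$
\mathbb P_n[u_t^2]=\hat m_t^\top S_t^{-1}\hat m_t=1+n(\hat x_t-\bar X)^\top\mathcal W^{-1}(\hat x_t-\bar X).
$$

The variables $\hat x_t$, $\bar X$ and $\mathcal W$ are independent, and $\mathbb E\mathcal W^{-1}=\Sigma_t^{-1}/(n-d-2)$. Taking expectations proves (3). Induction on $t$ shows that all the moments used are finite. ∎

### 6.2 A common lower bound

We treat three settings together:

* (I) independent transitions, with class $\mathcal N_\delta(P^0)$;
* (II) the cohort, with $A_t=W_t$, $\kappa<p$ and class $\mathcal C_\delta$;
* (III) the cohort, with $A_t=p$ and class $\mathcal C_\delta^{\rm rand}$.

In (II) and (III), define $\mathcal V(P)=V_H(P)$. Take $c_0=1/K_0$ in (I). In (II) and (III), take $c_0$ so small that $\lambda_{\min}(S_t)\ge2c_0$ outside an event of exponentially small $P^0$-probability, even when one unit is deleted. This is possible by the Gaussian singular value bounds in Vershynin (2012, Corollary 5.35). By rotation invariance, the intercept column can be treated there as a rescaled Gaussian column.

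**Proposition 2.** In each setting, for all sufficiently small $\delta>0$,

$$
\liminf_n\ \inf_{\tilde\theta}\ \sup_P\ \{n\,\mathbb E_P(\tilde\theta-\theta)^2-\mathcal V(P)\}\ge0,
$$

where the supremum is over the corresponding class.

We first set up the construction and prove two lemmas.

**Separating the noise that affects $\theta$.** Write $\sigma_t=\sigma_t(P^0)$. Under $P^0$, decompose

$$
\epsilon_t=\epsilon_t^\circ+a_t\zeta_t,\qquad \zeta_t=\beta_{t+1}^\top\epsilon_t/\sigma_t,\qquad a_t=\Omega_t\beta_{t+1}/\sigma_t .
$$

Then $\zeta_t$ is standard normal and independent of $\epsilon_t^\circ$. Also $\|a_t\|\le K$ and $\beta_{t+1}^\top a_t=\sigma_t$. If $\sigma_t=0$, set $a_t=0$ and let $\zeta_t$ be auxiliary standard normal noise. In (II) and (III), $\sigma_t=0$ for $t<H$, and $\zeta_H=Y$.

These variables are always computed using the coefficients of $P^0$. Let $\mathcal D$ collect all treatments, covariates and variables $\epsilon_t^\circ$ in the sample. The pair $(\mathcal D,\zeta)$ determines the data, and its two parts are independent under $P^0$.

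For $t<H$, define $(E_t,N_t)=(\epsilon_t^\circ Z_t^\top,\ M_t(P^0))$ in (I), and $(E_t,N_t)=(W_tZ_{t+1}Z_t^\top,\ 0)$ in (II) and (III). Running the stabilized recursion (2) with $\zeta=0$ gives functions of $\mathcal D$:

$$
\omega_0^\circ=\iota,\qquad m_{t+1}^\circ=(N_tS_t+\mathbb P_nE_t)\,\omega_t^\circ,\qquad \omega_{t+1}^\circ=S_{t+1}^{-1}m_{t+1}^\circ . \tag{5}
$$

**A family of tilts.** Let $U_1,\dots,U_{2H}$ enumerate the unit-level matrices $A_tZ_tZ_t^\top$ for $1\le t\le H$ and $E_t$ for $0\le t<H$. Let $\vartheta=(\vartheta_j)$ be a list of matrices of the same size, with norm $\|\vartheta\|=\sum_j\|\vartheta_j\|_*$.

We define a law $P_\vartheta$ for a unit's contribution to $\mathcal D$ by generating its variables in temporal order. In the cohort, $W_t$ is drawn before $X_t$ and keeps its reference law. For each $j$, multiply the conditional density of the last vector appearing in $U_j$ by $\exp\langle\vartheta_j,U_j\rangle$. Then renormalize each conditional density.

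Write $\Lambda_t$ and $\Gamma_t$ for the parameters paired with $A_tZ_tZ_t^\top$ and $E_t$. In (I), the law of $Z_t$ is tilted by $\exp(z^\top\Lambda_tz)$, and $M_t$ increases by $\operatorname{Cov}(\epsilon_t^\circ)\Gamma_t$. In (II) and (III), the conditional density of $X_t$ is proportional to

$$
\exp\big\{-\|x\|^2/2+A_tz^\top\Lambda_tz+W_{t-1}z^\top\Gamma_{t-1}Z_{t-1}\big\},\qquad z=(1,x). \tag{6}
$$

In every setting, $P_\vartheta$ together with the reference law of $\zeta$ lies in the relevant class when $\|\vartheta\|\le\delta/K$. We write $M_t(\vartheta)$, $m_t(\vartheta)$ and $\beta_t(\vartheta)$ for its coefficients.

Put $\ell(\vartheta)=\mathbb P_n\log(dP_\vartheta/dP^0)$, $\hat U_j=\mathbb P_nU_j$ and $\bar U_j(\vartheta)=\mathbb E_\vartheta U_j$. Stack each unit's variables in $\mathcal D$ into one vector, and let $Q$ be one plus the operator norm of the sample second-moment matrix of that vector. For a large constant $K$, define the event

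$$
G=\{Q\le K,\ \lambda_{\min}(S_t)\ge c_0\text{ for }1\le t\le H\}.
$$

**Lemma 1.** There is $\delta_0>0$ such that the following hold uniformly over $\|\vartheta\|\le\delta_0$.

(a) Under $P_\vartheta$, each moment of $Q$ is bounded, and $P_\vartheta(G^c)\le Ke^{-n/K}$.

(b) The first two derivatives of $\ell$ are bounded by $KQ$. The maps $\bar U_j$ and $M_t$, and their first two derivatives, are bounded by $K$ in operator norm.

(c) For every fixed vector $g$,

$$
\mathbb E_\vartheta\big\|\nabla_{\vartheta_j}\ell(\vartheta)\,g-(\hat U_j-\bar U_j(\vartheta))g\big\|^2\le K\|g\|^2/n .
$$

*Proof.* By the singular value decomposition, $\langle\Delta,U_j\rangle$ has sub-exponential norm at most $K\|\Delta\|_*$ under $P^0$. Likewise, $\|\Delta Z_t\|$ has sub-Gaussian norm at most $K\|\Delta\|_*$.

In (I), the log-normalizers are $\log\mathbb E\exp(Z_t^\top\Lambda_tZ_t)$ and $\frac12Z_t^\top\Gamma_t^\top\operatorname{Cov}(\epsilon_t^\circ)\Gamma_tZ_t$. In (6), the log-normalizer is a log-determinant plus a quadratic function of $\Gamma_{t-1}Z_{t-1}$. Its coefficients are rational in $\Lambda_t$, and involve only the inverse of a matrix close to $I$.

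It follows that the log likelihood ratio of one unit has sub-exponential norm at most $K\|\vartheta\|$. The likelihood ratio therefore has second moment at most $1+K\|\vartheta\|$. By Cauchy–Schwarz, units remain sub-Gaussian under $P_\vartheta$, which gives the bounds on $Q$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Cauchy–Schwarz also gives $P_\vartheta(F)^2\le(1+K\delta_0)^nP^0(F)$ for every event $F$ determined by $\mathcal D$. For small $\delta_0$, this transfers the eigenvalue bound and proves (a).

For (b), the derivatives of $\log\mathbb E\exp(Z_t^\top\Lambda_tZ_t)$ and of the tilted second moments are joint cumulants of the sub-exponential variables above. Every other term is an explicit matrix expression. In each derivative of $\ell$, the direction $\Delta$ appears inside a trace with at most one sample second-moment matrix. The inequality $|\operatorname{tr}(\Delta F)|\le\|\Delta\|_*\|F\|$ then gives the bound.

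For (c), the parameter $\vartheta_j$ enters a single conditional exponential family. Hence

$$
\nabla_{\vartheta_j}\ell=\hat U_j-\mathbb P_n\,\mathbb E_\vartheta[U_j\mid\mathcal G_j],
$$

where $\mathcal G_j$ is generated by the variables drawn before the tilted vector. That vector has conditional covariance bounded in operator norm. Its conditional mean has norm at most $K(1+\sum_t\|\Gamma_tZ_t\|)$, which has bounded moments. Thus $\mathbb E_\vartheta\|\mathbb E_\vartheta[U_jg\mid\mathcal G_j]\|^2\le K\|g\|^2$. Averaging over independent units proves (c). ∎

By (a), any variable bounded by a polynomial in $Q$ has exponentially small expectation on $G^c$. We use this without further comment. For a map $F$, let $|F|_2$ be the largest of the suprema of the norms of $F$ and of its first two derivatives.

**Lemma 2.** For every small $\eta>0$ there are an integer $L$ and a constant $K_\eta$, both independent of $n$, with the following property. Let $\xi=(\xi_1,\dots,\xi_L)$ have independent $\mathsf N(0,I_{d+1}/n)$ blocks. There are maps $\vartheta(\xi)$ and $f_0(\xi),\dots,f_H(\xi)$, with $|\vartheta|_2\le\eta$ and $|f_t|_2\le K_\eta$, such that if $\mathcal D$ is drawn from $P_{\vartheta(\xi)}$, then

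$$
\limsup_n\ \mathbb E\big\|\mathbb E[f_t(\xi)\mid\mathcal D]-\omega_t^\circ\big\|^2\le\eta^2,\qquad t=0,\dots,H .
$$

*Proof.* On $G$, the spectrum of each $S_t$ with $t\ge1$ lies in $[c_0,K]$. Replace the inverses in (5) by a fixed polynomial that approximates $1/x$ on this interval, accurately enough that each $\omega_t^\circ$ changes by at most $\eta/2$ on $G$. The resulting computation can be written as

$$
y_0=\iota,\qquad y_k=\hat U_{j_k}\sum_{l<k}F_{kl}\,y_l,\qquad k=1,\dots,L,
$$

where the $F_{kl}$ are deterministic matrices of bounded norm. Its outputs are linear combinations of the $y_k$ with coefficients of the same kind. It therefore suffices to construct maps $\phi_k(\xi)$ whose posterior means approximate the $y_k$ to any prescribed accuracy.

Let $\chi(x)=x\psi(\|x\|^2)$, where $\psi$ is smooth, equals $1$ on $[0,4]$, and vanishes on $[9,\infty)$. Then $|\chi|_2\le K$. Start from $\phi_0=\iota$ and $\vartheta^{(0)}=0$. Given numbers $e_k>0$, define

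$$
\begin{aligned}
g_k&=\sum_{l<k}F_{kl}\phi_l,\\
\vartheta^{(k)}&=\vartheta^{(k-1)}+e_k\,\chi(\xi_k)g_k^\top\quad\text{(added to component }j_k),\\
\phi_k&=\chi(\xi_k)/e_k+\bar U_{j_k}(\vartheta^{(k-1)})\,g_k .
\end{aligned}
$$

Set $\vartheta=\vartheta^{(L)}$.

The map $g_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. By Lemma 1(b), $|g_k|_2\le\gamma_k$ for a constant $\gamma_k\ge1$ that depends on $e_1,\dots,e_{k-1}$ but not on $n$. The $k$th increment of $\vartheta$ then has $|\cdot|_2$ at most $\eta_k:=Ke_k\gamma_k$.

Fix $\eta'\le\min(\eta,\delta_0)$. Choose $e_1,e_2,\dots$ in order, each so small that

$$
\eta_k\le\frac{\eta'}{L}\min\{1,\ e_1,\dots,e_{k-1},\ \gamma_1^{-1},\dots,\gamma_k^{-1}\}.
$$

Then $|\vartheta|_2\le\eta'$, each $|\phi_k|_2$ is bounded in $n$, and

$$
\frac1{e_k}\sum_{l>k}\eta_l\le\eta',\qquad \gamma_k\sum_{l\ge k}\eta_l\le\eta' . \tag{7}
$$

The posterior density of $\xi$ is proportional to $\exp\{n\ell(\vartheta(\xi))-n\|\xi\|^2/2\}$. Integration by parts gives

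$$
\mathbb E[\xi_k\mid\mathcal D]=\mathbb E[\nabla_{\xi_k}(\ell\circ\vartheta)\mid\mathcal D].
$$

The event $\|\xi_k\|\ge2$ has exponentially small probability. Outside it, $\chi$ is locally the identity, so the $k$th increment contributes $e_k\nabla_{\vartheta_{j_k}}\ell(\vartheta)\,g_k$ to the gradient. Earlier increments contribute nothing. Later increments contribute a vector of norm at most $KQ\sum_{l>k}\eta_l$.

Divide by $e_k$, apply Lemma 1(c) conditionally on $\xi$, and use the first bound in (7). This gives

$$
\mathbb E[\chi(\xi_k)/e_k\mid\mathcal D]=\mathbb E[(\hat U_{j_k}-\bar U_{j_k}(\vartheta))g_k\mid\mathcal D]+r_k,\qquad \|r_k\|_{L^2}\le K\eta'+o(1).
$$

By Lemma 1(b) and the second bound in (7), replacing $\bar U_{j_k}(\vartheta)$ by $\bar U_{j_k}(\vartheta^{(k-1)})$ costs at most $K\eta'$. The definition of $\phi_k$ now yields

$$
\Big\|\mathbb E[\phi_k\mid\mathcal D]-\hat U_{j_k}\sum_{l<k}F_{kl}\,\mathbb E[\phi_l\mid\mathcal D]\Big\|_{L^2}\le K\eta'+o(1).
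$$

On $G$, $\|\hat U_j\|\le K$. Induction on $k$ gives $\|\mathbb E[\phi_k\mid\mathcal D]-y_k\|_{L^2}\le K'\eta'+o(1)$. The constant $K'$ depends on $L$ and the $F_{kl}$, but not on $\eta'$ or the $e_k$. Taking $\eta'$ small completes the proof. ∎

*Proof of Proposition 2.* Fix $T\ge1$ and a small $\eta$, and take the maps of Lemma 2. Below, the constants in $O(\eta)$ do not depend on $\eta$ or $T$, and $o(1)$ refers to $n\to\infty$ with both fixed.

Independently of $\xi$, draw $\tau$ with density $T^{-1}\cos^2(\pi\tau/2T)$ on $[-T,T]$. This density has Fisher information $\pi^2/T^2$. Define $P_{\xi,\tau}$ by drawing $\mathcal D$ from $P_{\vartheta(\xi)}$ and then drawing

$$
\zeta\mid\mathcal D\sim\mathsf N(\tau h,I),\qquad h_{t,i}=n^{-1/2}\sigma_tW_{t,i}Z_{t,i}^\top f_t(\xi),
$$

where $i$ indexes units. The coefficient matrices of this law are $M_t(\vartheta)+\tau n^{-1/2}\sigma_ta_tf_t^\top$. It lies in the required class for small $\eta$ and large $n$. All expectations below include the prior. Put

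$$
V_t^\circ=\mathbb E\,\mathbb P_n[W_t(Z_t^\top\omega_t^\circ)^2],\qquad v=\sum_t\sigma_t^2V_t^\circ\le K .
$$

*Step 1: $v$ is the prior mean of $\mathcal V$.* In (II) and (III) this is exact. In (I),

$$
\hat m_{t+1}-m_{t+1}^\circ=(N_tS_t+\mathbb P_nE_t)(\omega_t-\omega_t^\circ)+a_t\mathbb P_n[u_t\zeta_t].
$$

By induction, the last term and $\omega_t-\omega_t^\circ$ are $o(1)$ in every $L^q$. Also $\sigma_t^2(P_{\xi,\tau})=\sigma_t^2+O(\eta)+o(1)$. Hence

$$
\mathbb E\,\mathcal V(P_{\xi,\tau})=v+O(\eta)+o(1). \tag{8}
$$

*Step 2: the target moves at speed $v$.* Under $P_\vartheta$, model (1) gives

$$
\mathbb E_\vartheta m_{t+1}^\circ=M_t(\vartheta)\,\mathbb E_\vartheta\big[\mathbb P_n[W_tZ_tZ_t^\top]\,\omega_t^\circ\big].
$$

For $t\ge1$, we may replace the sample matrix by $S_t$ inside this expectation. In (III), this holds because the treatments at stage $t$ are independent of $Z_t$ and $\omega_t^\circ$. Since $S_t\omega_t^\circ=m_t^\circ$ on $G$, induction gives $\mathbb E_\vartheta m_t^\circ=m_t(\vartheta)+o(1)$, uniformly in $\vartheta$.

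Condition first on $\xi$ and then on $\mathcal D$, and apply Lemma 2. We obtain

$$
\mathbb E[f_t^\top m_t(\vartheta)]=\mathbb E[f_t^\top m_t^\circ]+o(1)=\mathbb E[\omega_t^{\circ\top}m_t^\circ]+O(\eta)+o(1)=V_t^\circ+O(\eta)+o(1).
$$

The same conclusion holds for $t=0$, with $f_0=\iota$.

The function $f_t^\top m_t(\vartheta)$ has a Lipschitz constant in $\xi$ that is bounded in $n$. By the Gaussian Poincaré inequality, its variance is $o(1)$. Likewise, $\theta(P_{\xi,0})$ is $K\eta$-Lipschitz, so its standard deviation is at most $K\eta/\sqrt n$. Call its mean $\bar\theta$.

Expanding the product that defines $\theta$ gives

$$
\sqrt n\,\{\theta(P_{\xi,\tau})-\theta(P_{\xi,0})\}=\tau\sum_t\sigma_t\,\big(\beta_{t+1}(\vartheta)^\top a_t\big)\,\big(f_t^\top m_t(\vartheta)\big)+o(1).
$$

Since $\beta_{t+1}(\vartheta)^\top a_t=\sigma_t+O(\eta)$, we conclude that

$$
\big\|\sqrt n\,\{\theta(P_{\xi,\tau})-\bar\theta\}-\tau v\big\|_{L^2}\le KT\eta+o(1). \tag{9}
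$$

*Step 3: the information about $\tau$ is $v$.* The law of $(\xi,\mathcal D)$ does not depend on $\tau$. On $G$, the Hessian of $\ell\circ\vartheta$ has norm at most $K\eta\le1/2$. The negative log posterior of $\xi$ given $\mathcal D$ therefore has Hessian at least $(n/2)I$. By the inequality of Brascamp and Lieb (1976), every $1$-Lipschitz function of $\xi$ has posterior variance at most $2/n$.

On $G$, the vector $h$ is bounded and Lipschitz in $\xi$, uniformly in $n$. So $\operatorname{Cov}(h\mid\mathcal D)$ has bounded trace and operator norm $O(1/n)$.

Let $\bar h=\mathbb E[h\mid\mathcal D]$, and let $h'$ be an independent posterior copy of $h$. Given $(\mathcal D,\tau)$, the $\chi^2$-divergence of the law of $\zeta$ from $\mathsf N(\tau\bar h,I)$ equals

$$
\mathbb E\big[\exp\{\tau^2\langle h-\bar h,\,h'-\bar h\rangle\}\mid\mathcal D,\tau\big]-1 .
$$

On $G$, the inner product is bounded, and its second moment is $\operatorname{tr}\{\operatorname{Cov}(h\mid\mathcal D)^2\}=o(1)$. The divergence thus tends to zero, uniformly on $G$ and in $|\tau|\le T$.

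Up to total variation $o(1)$, we may therefore replace the conditional law of $\zeta$ by $\mathsf N(\tau\bar h,I)$. By Lemma 2, the new experiment has Fisher information $\mathbb E\|\bar h\|^2=v+O(\eta)+o(1)$.

*Step 4: conclusion.* Given an estimator $\tilde\theta$, truncate $\sqrt n(\tilde\theta-\bar\theta)$ to $[-Tv,Tv]$. This can only reduce its error for $\tau v$, and it makes the loss bounded, so Step 3 applies. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\tau$ below by the reciprocal of the sum of the data and prior informations. Thus

$$
\mathbb E\big(\sqrt n(\tilde\theta-\bar\theta)-\tau v\big)^2\ \ge\ \frac{v^2}{v+K\eta+\pi^2/T^2}-o(1)\ \ge\ v-K\eta-\frac{\pi^2}{T^2}-o(1).
$$

Combining this with (8) and (9) gives

$$
\mathbb E\big[n(\tilde\theta-\theta)^2-\mathcal V(P_{\xi,\tau})\big]\ge-\pi^2/T^2-KT\eta-o(1),
$$

uniformly in $\tilde\theta$. Let $n\to\infty$, then $\eta\to0$, and then $T\to\infty$. ∎

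### 6.3 Proof of Theorem 1

The lower bound is Proposition 2. For the upper bound, the first sum in (4) has second moment exactly $\mathcal V(P)/n$. The second sum vanishes unless stabilization is active, which has exponentially small probability by Lemma 1(a). That sum is bounded by a polynomial in the norms of the sample second-moment matrices, and these norms have bounded moments. Its contribution is therefore $o(1/n)$. ∎

### 6.4 Proof of Theorem 2

On $\mathcal P_H$, we have $\sum_{s<t}D_{st}\le Cd$ and $\sum_t\sigma_t^2=\operatorname{Var}Y(\bar1)\le\sigma^2$. Put $\rho_n=Cd/(n-d-2)$. By (3),

$$
V_t-1\le\frac{nB^2+(1+C)d}{n-d-2}+\rho_n\max_{s<t}(V_s-1).
$$

Therefore

$$
n\sup_{P\in\mathcal P_H}\mathbb E_P(\hat\theta-\theta)^2\le\sigma^2\Big(1+\frac{nB^2+(1+C)d}{n-d-2}\sum_{j<H}\rho_n^j\Big). \tag{10}
$$

This proves the upper bound in (a). Summing the geometric series proves (b).

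For the lower bound, take positive $B'<B$, $C'<C$ and $\sigma'<\sigma$. Let $P^0$ have independent variables $X_t\sim\mathsf N(0,I)$, $X_t^+\sim\mathsf N(b,C'I)$ with $\|b\|=B'$, and $Y\sim\mathsf N(0,\sigma'^2)$. Assumption 1 holds. Every law in $\mathcal N_\delta(P^0)$ is Gaussian and satisfies

$$
b_t=B'+O(\delta),\qquad D_{st}/d=C'\,1\{s=t-1\}+O(\delta),\qquad \operatorname{Var}Y(\bar1)=\sigma'^2+O(\delta).
$$

So this neighborhood lies in $\mathcal P_H$ for small $\delta$.

For these Gaussian designs, each fixed moment of $\lambda_{\min}(S_t)^{-1}$ is bounded for large $n$, because $\kappa<1$. Stabilization thus changes $V_t$ by $o(1)$. By (3), $\mathcal V(P)$ is within $O(\delta)+o(1)$ of the limit in (a) evaluated at $(B',C',\sigma')$. Apply Theorem 1, let $\delta\to0$, and let $(B',C',\sigma')\to(B,C,\sigma)$. This proves (a).

The risk $R_{n,H}$ is nondecreasing in $H$. Indeed, given an instance, we can prepend a stage as follows. Set the new baseline covariates to zero. Let the new first stage have design $\mathsf N(0,I)$, with next covariates drawn independently from the old baseline law. This preserves $\theta$ and the constraints, and adds no information.

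Part (c) now follows from (b) and from (a) with arbitrarily large fixed horizons. ∎

### 6.5 Proof of Theorem 3

We use the following case of Abbe and Boix-Adserà (2020; Proposition 3.2, Theorem 3.6 and equation (18) of the arXiv version).

> Put independent uniform signs $s_v$ on the vertices of a finite graph. On each edge $e=\{v,w\}$, observe $\sqrt{a_e}\,s_vs_w$ plus independent standard normal noise. For any vertices $v,w$, the quantity $\mathbb E\big[\mathbb E[s_vs_w\mid\text{data}]^2\big]$ is at most the probability that $v$ and $w$ are connected when each edge is opened independently with probability $\min(1,a_e+a_e^2)$.

Fix $x\in(0,1)$ and $0<r<\rho$ with $r\le x+1/x$. Put $g^2=r/(x+1/x)\le1$. We claim that, for some $c>0$ and all large $n$,

$$
R_{n,J}\ge\frac{c}{nJ}\Big(\frac r{1+x^2}\Big)^J\qquad\text{whenever }2\le J\le\frac{\log n}{\log(1/x)}. \tag{11}
$$

*Construction.* Let $k=\lfloor\varepsilon n\rfloor$ for a small $\varepsilon>0$. Split each covariate vector as $(X^A,X^B)\in\mathbb R^k\times\mathbb R^{d-k}$, and let all designs be $\mathsf N(0,I)$. Draw independent uniform signs $s_0$, $s_*$, and $s_{t,j}$ for $1\le t\le J$ and $j\le k$. Put $q_t=(s_{t,j})_j/\sqrt k$.

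Set $X_t^{+,B}=0$ at every stage, and let

$$
\begin{aligned}
X_0^{+,A}&=Bs_0q_1+\text{noise},\\
X_t^{+,A}&=g\,q_{t+1}q_t^\top X_t^A+F_tX_t^B+\text{noise},\qquad 1\le t<J,\\
Y&=h\,s_*q_J^\top X_J^A+F_JX_J^B+\text{noise}.
\end{aligned}
$$

The covariate noise is $\mathsf N(0,\nu I_k)$ with $\nu=Cd/(k+J)$, and the outcome noise has variance $\sigma^2/2$. Take $h^2=c_1\sigma^2/(nJx^{J-1})$ for a small constant $c_1$.

Under constant treatment $X^B=0$, so the matrices $F_t$ do not affect the counterfactual law. That law has $b_t\le B$, covariance trace at most $\nu(k+J)=Cd$, and outcome variance at most $h^2\nu J+\sigma^2/2$. The last quantity is at most $\sigma^2$ for small $c_1$, because $\nu$ is bounded and $nx^{J-1}\ge1$. Thus the instance lies in $\mathcal P_J$ for all $F_t$, and

$$
\theta=Bhg^{J-1}s_0s_* .
$$

*Reduction to a graph.* Condition on the designs, and give the $F_t$ independent centered Gaussian entries with variance tending to infinity. Split the responses at stage $t$ into their projections on the column span of the $X^B$ design and on its orthogonal complement. The two projections are independent given the signs. The law of the first depends on the signs by an amount tending to zero in total variation, so we may discard it.

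In the second projection, the least squares coefficient of $X^A$ is sufficient. Its rows are independent Gaussians, with covariance equal to the noise variance times $\mathcal W_t^{-1}$. Here $\mathcal W_t$ is a $k\times k$ standard Wishart matrix with $n-d+k$ degrees of freedom. With probability at least $1-Je^{-k/2}$, every $\mathcal W_t\preceq NI$, where

$$
N=(\sqrt{n-d+k}+2\sqrt k)^2 .
$$

On this event, we only add information by replacing $\mathcal W_t^{-1}$ with $I/N$.

The result is the graph model quoted above. It has $J$ layers of $k$ vertices, with all edges between consecutive layers. The vertex $s_0$ is joined to layer $1$, and $s_*$ is joined to layer $J$.

An edge between layers has $a_e=g^2N/(k^2\nu)$. As $n\to\infty$ and then $\varepsilon\to0$, $ka_e\to g^2/\rho<g^2/r$. For small $\varepsilon$ and large $n$, such an edge is therefore open with probability at most $\lambda/k$, where $\lambda=x/(1+x^2)$. An edge at $s_*$ has $a_e=2h^2N/(k\sigma^2)$, and is open with probability at most $2a_e$.

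*Counting paths.* Any path from $s_*$ to $s_0$ must reach layer $1$. Stop it at its first visit, and record its sequence of layers. This is a nearest-neighbor walk from $J$ that ends on first hitting $1$.

The sum of $\lambda^{\text{length}}$ over such walks is at most $x^{J-1}$. This holds because $\varphi(j)=x^{j-1}$ is nonnegative, equals $1$ at $j=1$, and satisfies $\varphi(j)=\lambda\{\varphi(j-1)+\varphi(j+1)\}$. A union bound over self-avoiding paths shows that the connection probability is at most $4h^2Nx^{J-1}/\sigma^2$, which is at most $1/2$ for small $c_1$.

The Bayes risk for $\theta$ is thus at least $(1/2-o(1))B^2h^2g^{2(J-1)}$. This proves (11).

For (a), take $J=H$ in (11), and let $r\uparrow\rho$ and $x\downarrow0$. The matching upper bound is (10).

For (b), take $J=\lfloor\log n/\log(1/x)\rfloor$ and use monotonicity in the horizon. The right side of (11) is at least $n^{-a-o(1)}$, where $a=\log\{(x+1/x)/r\}/\log(1/x)$. Optimizing over $r$ and $x$ gives $\alpha(\rho)$. ∎

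### 6.6 Proof of Theorem 4

We show that, uniformly over the relevant class, both $V_H(P)$ and $n\,\mathbb E_P(\hat\theta-\theta)^2$ are within $O(\delta)+o(1)$ of the stated constant. Proposition 2 then completes the proof.

*The weights under $P^0$.* Let $\mathbf Z$ be the design matrix at stage $t$, let $\mathbf u$ be the vector of weights from stage $t-1$, and let $S_t^{-1}$ denote the stabilized inverse. For both estimators,

$$
V_t=n^{-1}\mathbb E[\mathbf u^\top\mathsf K\mathbf u],\qquad \mathsf K=n^{-1}\mathbf ZS_t^{-1}S_tS_t^{-1}\mathbf Z^\top .
$$

The matrix $\mathsf K$ is independent of $\mathbf u$, and its law is invariant under permutations of the units. So $\mathbb E\mathsf K$ has one eigenvalue $\lambda_1$ on the constant vectors and one eigenvalue $\lambda_2$ on their orthogonal complement.

For G-computation, $\mathbb P_nu_{t-1}=1$ on $G$. For projected IPW, each stage adds to this average the term $\mathbb P_n[(W_s-p)Z_s^\top\omega_s]$, which has second moment $O(1/n)$. In both cases $\mathbb E(\mathbb P_nu_{t-1})^2\to1$, and hence

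$$
V_t=\lambda_1+\lambda_2(V_{t-1}-1)+o(1). \tag{12}
$$

For projected IPW, $p\mathsf K$ equals the projection onto the columns of $\mathbf Z$ on $G$. Therefore $\lambda_1\to1/p$ and $\lambda_2\to\kappa/p$.

For G-computation, let $N$ be the number of treated units at stage $t$. Let $\bar X_1$ and $\mathcal W$ be their sample mean and centered scatter matrix, and let $\bar X$ be the mean of all units. Given the treatments, $\mathcal W$ is independent of $\bar X-\bar X_1$. For every fixed $y$, $y^\top\mathcal W^{-1}y$ is distributed as $\|y\|^2/\chi^2_{N-d}$. Also $\|\bar X-\bar X_1\|^2\to\kappa(1-p)/p$ in probability. Block inversion gives, on $G$,

$$
\frac{\mathbf 1^\top\mathsf K\mathbf 1}{n}=\frac nN+n(\bar X-\bar X_1)^\top\mathcal W^{-1}(\bar X-\bar X_1).
$$

Hence

$$
\lambda_1\to\frac1p+\frac{\kappa(1-p)}{p(p-\kappa)}=1+\frac{1-p}{p-\kappa}.
$$

Next, on $G$,

$$
\operatorname{tr}\mathsf K=d+1+\operatorname{tr}\big(S_t^{-1}\mathbb P_n[(1-W_t)Z_tZ_t^\top]\big).
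$$

Averaging over the untreated covariates replaces the last term by $(1-N/n)\operatorname{tr}S_t^{-1}$. The lower right block of $S_t^{-1}$ is $n\mathcal W^{-1}$, and each of its diagonal entries tends to $1/(p-\kappa)$ in probability. Therefore

$$
\lambda_2\to\kappa+\frac{(1-p)\kappa}{p-\kappa}=\frac{\kappa(1-\kappa)}{p-\kappa}.
$$

Stabilization supplies the uniform integrability needed for these limits. Solving (12) from $V_0=1$ gives the two constants in the theorem.

*The weights under nearby laws.* Couple $P\in\mathcal C_\delta$ with $P^0$ by using the same treatments and the same standard Gaussian innovations. Outside an event of exponentially small probability, the design matrices differ by at most $K\delta\sqrt n$ in operator norm. For small $\delta$, stabilization is then inactive under both laws, and each $S_t$ and $\omega_t$ changes by $O(\delta)$. Hence $V_H(P)=V_H(P^0)+O(\delta)+o(1)$.

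*The risk.* The term $t=H$ in the first sum of (4) has second moment $V_H(P)/n$. It remains to show that all other terms have second moment $O(\delta^2/n)+o(1/n)$.

We first bound the moments of an individual weight. Let $\omega_t^-$ and $\hat m_t^-$ be computed with the terms of unit $1$ deleted from all sample averages. When stabilization is inactive,

$$
\begin{aligned}
\hat m_{t+1}-\hat m_{t+1}^-&=(\mathbb P_nE_t)(\omega_t-\omega_t^-)+n^{-1}W_{t,1}Z_{t+1,1}Z_{t,1}^\top\omega_t^-,\\
\omega_t-\omega_t^-&=S_t^{-1}\big(\hat m_t-\hat m_t^--n^{-1}A_{t,1}Z_{t,1}Z_{t,1}^\top\omega_t^-\big).
\end{aligned}
$$

Outside an event of exponentially small probability, the matrices $\mathbb P_nE_t$ and $S_t^{-1}$ are bounded and $\|Z_{t,1}\|\le K\sqrt n$. Induction then gives

$$
\|\omega_t-\omega_t^-\|\le Kn^{-1/2}\sum_{s\le t}|Z_{s,1}^\top\omega_s^-|,
\qquad\text{so}\qquad
|Z_{t,1}^\top\omega_t|\le K\sum_{s\le t}|Z_{s,1}^\top\omega_s^-| .
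$$

Unit $1$ is sub-Gaussian and independent of $\omega_s^-$. Thus $\mathbb E(Z_{t,1}^\top\omega_t)^4\le K$.

On the class, $\|\beta_t\|\le K\delta$ for $t\le H$. For $t<H$, the summands of $\mathbb P_n[u_t\beta_{t+1}^\top\epsilon_t]$ are centered and uncorrelated across units. By Cauchy–Schwarz, this average has second moment at most $K\delta^2/n$.

For G-computation, the second sum in (4) vanishes unless stabilization is active. For projected IPW, when stabilization is inactive, its terms equal

$$
\mathbb P_n\big[(W_t-p)(\beta_t^\top Z_t)(Z_t^\top\omega_t)\big].
$$

On $\mathcal C_\delta^{\rm rand}$, these summands are also centered and uncorrelated, so the same bound applies. ∎
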